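# Selfish Response to Epidemics under a Randomly Switching Contact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users protect themselves when they learn that the infected fraction of a network exceeds a threshold $I^*$, and drop their protection when they learn that it is lower. For a constant contact rate, Theodorakopoulos, Le Boudec and Baras showed that the long-run infection level is nondecreasing in the learning rate and never exceeds $I^*$.

We show that, for small thresholds, both conclusions fail under arbitrarily weak random fluctuations of the contact rate. In the infinite-population model, let the contact rate follow a fixed irreducible finite Markov chain, whose mean exceeds the disinfection rate and is not one of its values. As $I^*\to0$, the long-run mean infection level, maximized over the learning rate, is of exact order $\ln\ln(1/I^*)/\ln^2(1/I^*)$. The worst learning rates are of this same order, and multiplying such a rate by a large enough constant reduces the infection by an unbounded factor. For a fixed small learning rate $\gamma$ and all small enough thresholds, the mean infection level is $I^*e^{\Theta(1/\gamma)}$.

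## I. Introduction

When protection against an epidemic is left to individual users, they weigh its cost against the risk that they perceive. Theodorakopoulos, Le Boudec and Baras [1] model users who learn the infected fraction $I$ at rate $\gamma$, and who choose protection if it exceeds a threshold $I^*$. With contact rate $\beta$ and disinfection rate $\delta<\beta$, they find that the infection level converges to

$$\min\Big\{I^*,\ \frac{1-\delta/\beta}{1+\delta/\gamma}\Big\}. \tag{1}$$

Two conclusions follow: faster learning never lowers the infection, and a low threshold caps the infection at every learning rate. The theory assumes a constant $\beta$. In the mobility traces of [1], $\beta$ fluctuates, and the simulations there support both conclusions for thresholds between $0.1$ and $0.9$. We ask whether the theory can be extended to a fluctuating $\beta$.

Epidemics with Markov-switched rates have been studied extensively. For SIRS models, the conditions for extinction, persistence and ergodicity are known [2], [3], and there is a general theory for switched vector fields [4]. Noise can make the expected number of infected grow when the averaged model predicts decay [5], and it broadens the size distribution of a single outbreak [6]. Behavioral feedback combined with seasonality can produce chaos [7]. To our knowledge, no earlier work determines the long-run infection level under a threshold response with a random contact rate.

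We find that neither conclusion extends. Fix a finite irreducible Markov chain for $\beta$, however small or rapid its fluctuations, whose mean exceeds $\delta$ and is not one of its values. As $I^*\to0$, the best cap that is valid for all learning rates is

$$\Theta\!\left(\frac{\ln\ln(1/I^*)}{\ln^2(1/I^*)}\right),$$

which exceeds every positive power of $I^*$. We prove both the lower and the upper bound.

The following picture guides the proofs. The logarithm of $I/I^*$ behaves as a lightly damped oscillator, and the noise sustains an amplitude of order $\gamma^{-1/2}$. Large outbreaks begin when this amplitude approaches $\ln(1/I^*)$. Each outbreak tends to cause another, so even rare entries into the outbreak regime dominate the mean. This accounts for the double logarithm.

We use several classical ideas: correctors for Markov noise [8], the slow diffusion of the energy of a perturbed oscillator [9], the gap between moment growth and almost sure growth [10], and Lyapunov functions with a position–velocity cross term [11].

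Section II gives the model and the main result. We then study users who learn very slowly (Section III), somewhat faster (Section IV), and at a moderate rate (Section V).

## II. Model for the Epidemic, the Contacts and the Users

### A. Epidemic Propagation

The fractions of Susceptible, Infected and Protected users are $S$, $I$ and $1-S-I$. Disinfected users become Protected. At an update, a user who is not Infected chooses to be Susceptible with probability $q$, and Protected otherwise. The equations of [1] are then

$$\dot S=-\beta(t)SI-\gamma S+\gamma q(1-I),\qquad \dot I=(\beta(t)S-\delta)I. \tag{2}$$

The initial state is arbitrary, with $I(0)>0$.

We set $\beta(t)=\beta_{\xi(t)}\ge0$, where $\xi$ is an irreducible Markov chain on a finite set, with transition rates $\nu_{ij}$. Let $\bar\beta$ be the stationary mean of $\beta(t)$. We assume that

$$\bar\beta>\delta>0,\qquad \beta_i\ne\bar\beta\ \text{ for every } i. \tag{3}$$

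The extreme values then satisfy $\beta_-<\bar\beta<\beta_+$. An example is symmetric switching between $\bar\beta(1\pm\zeta)$, for any $\zeta\in(0,1]$ and any switching rate.

### B. User Behavior

We allow any non-anticipating process $q(t)\in[0,1]$ such that

$$q=1\ \text{ if } I<I^*/2,\qquad q=0\ \text{ if } I>2I^*. \tag{4}$$

This covers the strictly rational users of [1] under any non-anticipating tie-breaking, so we do not need uniqueness for their differential inclusion. It also covers the piecewise linear response used in their simulations, when its width is at most $I^*$.

### C. Main Result

For a bounded process $Y$, write

$$\langle Y\rangle=\lim_{t\to\infty}\frac1t\,\mathbb E\int_0^tY(s)\,ds .$$

The limit is taken along any fixed free ultrafilter on the integers. Our bounds do not depend on this choice, so they hold for both the limit inferior and the limit superior. For an event we average its indicator. Define

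$$\bar I=\langle I\rangle,\qquad L=\ln\frac1{I^*},\qquad \gamma^*=\frac{\ln L}{L^2}.$$

**Theorem 1.** *Assume (3) and (4). There are positive constants $\kappa_1,\kappa_2,\gamma_0,c$, depending only on $\delta$ and on the contact process, such that the following hold for small enough $I^*$.*

*(a) If $\gamma=\kappa\gamma^*$ with fixed $\kappa\in(0,\kappa_1]$, then, as $I^*\to0$,*
$$\bar I=\Big(1-\frac{\delta}{\bar\beta}+o(1)\Big)\frac\gamma\delta .$$

*(b) If $\kappa_2\gamma^*\le\gamma\le2\beta_+/L$, then $\bar I\le e^{-c\gamma L^2}\le L^{-3}$.*

*(c) If $2\beta_+/L\le\gamma\le\gamma_0$, then $I^*e^{c/\gamma}\le\bar I\le2I^*e^{\beta_+/\gamma}$.*

*(d) As $I^*\to0$, $\ \sup_{\gamma>0}\bar I=\Theta(\gamma^*)$.*

### D. Coordinates and Basic Estimates

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\delta$, on the contact process, and on any subscripts. Estimates "from a state" hold conditionally on the past at any stopping time, which we relabel as time $0$.

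**Lemma 1.** *For every $\gamma>0$,*
$$\delta\bar I=\gamma\langle q(1-I)-S\rangle\le\gamma. \tag{5}$$
*Also, $I\le2I^*e^{\beta_+/\gamma}$ after a finite deterministic time.*

*Proof.* Averaging $\dot S+\dot I$ gives (5). While $I>2I^*$, we have $\dot S\le-\gamma S$. So in the first $t$ time units of such an interval, $\ln I$ increases by at most $\beta_+/\gamma-\delta t$. This bounds the length of an initial interval and the height of all later ones. ∎

Until the proof of part (d), we assume that $L$ is large and that $L^{-2}\le\gamma\le\gamma_0$, with $\gamma_0$ small. In particular, $2\sqrt{I^*}\le\gamma^3$.

By irreducibility, there is a vector $\chi$ with $\sum_j\nu_{ij}(\chi_j-\chi_i)=\bar\beta-\beta_i$ for all $i$. Define

$$x=\bar\beta S-\delta,\qquad z=\ln(I/I^*)+S\chi_\xi,\qquad b=\bar\beta-\delta,\qquad f=\delta-\bar\beta q .$$

Then (2) becomes

$$\dot x=-\gamma(x+f)-D,\qquad dz=(x+r)\,dt+dM. \tag{6}$$

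Here $D=\bar\beta I(\beta S+\gamma q)\in[0,CI]$, and $r=\chi_\xi\dot S=O(\gamma+I)$. The martingale $M$ has bounded jumps $\Delta_j=S(\chi_j-\chi_\xi)$, and $\mathbb EM(t)^2\le Ct$. By (3),

$$cS^2\le\sum_j\nu_{\xi j}\Delta_j^2\le C. \tag{7}$$

The drift of a smooth function $g(x,z)$ is

$$\mathcal Lg=\dot x\,g_x+(x+r)g_z+Jg,\qquad Jg=\sum_j\nu_{\xi j}\big[g(x,z+\Delta_j)-g-\Delta_jg_z\big].$$

If $g$ is bounded on the state space, Dynkin's formula gives $\langle\mathcal Lg\rangle=0$. We also use a consequence of Fubini's theorem. For bounded $Y\ge0$,

$$\text{if }\ \mathbb E\int_0^{t}Y\ge a\ \text{ from every state in } G,\quad\text{then }\ a\langle G\rangle\le t\langle Y\rangle. \tag{8}$$

Let $R=1+\max|\chi_i|$. We call $\{|z|\le R\}$ the *strip*, and $\{I=\gamma^2\}$ the *wall*. The process cannot jump across the strip. Above the strip, $f=\delta$. Below it, $I<I^*/2$ and $f=-b$. When $I\le\gamma^2$, equation (6) gives $|\dot x|\le C\gamma$, and

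$$\dot x\le-c\gamma\ \text{ if } z>R,\ x\ge-\delta/2;\qquad \dot x\ge c\gamma\ \text{ if } I<I^*/2,\ x\le b/2. \tag{9}$$

**Lemma 2.** $\langle S\rangle=\delta/\bar\beta+O(\gamma)$.

*Proof.* The process $y=z+x/\gamma$ has bounded jumps and drift $r-f-D/\gamma$. This drift is at least $b/2$ below the strip. So, for a small constant $p>0$, the drift of $e^{-py}$ is negative below the strip and bounded elsewhere. Hence $\mathbb Ee^{-py(t)}$ grows at most linearly, and Jensen's inequality gives $\mathbb Ez(t)\ge-O(\ln t)$.

Since $z$ is bounded above, $\mathbb Ez(t)/t\to0$. Therefore $\langle x\rangle=-\langle r\rangle$, which is $O(\gamma)$ by (5). ∎

**Lemma 3.** *For each $p\in(0,1]$ there is $\eta_p>0$ such that*
$$\mathcal Le^{pz}\ge\big(c_p-C(\gamma+I)\big)e^{pz}\quad\text{when } x\ge-2\eta_p. \tag{10}$$
*Moreover, $\langle I^p\,1\{x\ge-\eta_p\}\rangle\le C_p\gamma$.*

*Proof.* By (7), $Je^{pz}\ge cp^2S^2e^{pz}$, which gives (10) for small $\eta_p$.

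Take a smooth $\psi(x)\in[0,1]$ that is $0$ below $-2\eta_p$ and $1$ above $-\eta_p$. Since $e^{p(z-L)}$ is comparable to $I^p$, the function $g=e^{p(z-L)}\psi(x)$ is bounded. It satisfies $\mathcal Lg\ge c_pI^p\psi-C_p(\gamma+I)$. Average this inequality and use (5). ∎

## III. The Users Learn Very Slowly

Let $\gamma=\kappa\gamma^*$. We show that the state is below the strip nearly all the time. We use the scales

$$v=\sqrt{\gamma L}=L^{-1/2+o(1)},\qquad T=L/v=L^{3/2+o(1)},\qquad m=\sqrt T=L^{3/4+o(1)} .$$

Note that $\gamma T=v$ and $\gamma T^2=L$.

### A. Energy

Define

$$U(z)=\ln\big(e^{\delta z}+e^{-bz}\big),\qquad h=\frac{x^2}{2\gamma}+U(z).$$

With $U_0(z)=\max(\delta z,-bz)$, we have $U_0\le U\le U_0+\ln2$. Also, $-b<U'<\delta$ and $U''=(\delta-U')(U'+b)$. It follows that $U''$ changes by a bounded factor over a bounded distance, that $U'^2+U''\ge c$, and that $|U'-f|\le CU''$.

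Suppose that $I\le\gamma^2$ and $x=o(1)$. By (7), $JU\ge cU''$, so

$$\mathcal Lh=-x^2+x(U'-f)+JU+O(\gamma)\ \ge\ cU''-x^2-C\gamma. \tag{11}$$

The jumps of $h$ are $U'\Delta_j+O(U'')$. The sum $\Gamma$ of their squares, weighted by their rates, therefore satisfies $\Gamma\ge cU'^2-CU''$. Hence $\Gamma+U''\ge c$. For $0<\lambda\le1$ we obtain

$$\mathcal Le^{\lambda h}\ge\lambda e^{\lambda h}(\mathcal Lh+c\lambda\Gamma)\ge\lambda e^{\lambda h}(c\lambda-x^2-C\gamma). \tag{12}$$

Let $h_1=\delta(L+3\ln\gamma)$. If $h\le h_1+C$, then $I\le\gamma^2$. In the other direction,

$$U(z)\le h_1+O(\ln L)\quad\text{if } I\le\gamma^2\text{ and } z\ge-R. \tag{13}$$

Fix a constant $K\ge4\delta$. We split the energies at $h_1-2m$ and at $KL$.

### B. Time Spent at Intermediate Energies

**Lemma 4.** $\langle h_1-2m\le h\le KL\rangle\le L^{-2/5+o(1)}$.

*Proof.* We claim that, from any state in this set, $I\ge\gamma^2$ occurs within time $C_KT$ with probability at least $c_K$. We may assume that $I<\gamma^2$ initially, and we stop the process at the wall. Up to time $T\ln L$ we have $|x|\le C_Kv\ln L$. So (11) and (12) apply, with $x^2+C\gamma\le L^{-1+o(1)}$.

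*Gaining energy.* Let $B$ be a constant to be chosen. Let $\rho$ be the first time at which $h\ge h_1+Bm$ or the wall is reached, and suppose that $\rho>0$. By (12) with $\lambda=1/m$, the process $\exp((h-h_1)/m-ct/T)$ is a submartingale until $\rho$. Hence

$$e^{-2}\le e^{B+1}\big(\mathbb P(\rho\le t)+e^{-ct/T}\big),$$

and so $\mathbb P(\rho\le C_BT)\ge c_B$. It thus suffices to start with $h_1+Bm\le h\le KL$.

*Reaching the wall.* For a constant $A_K$, consider the event that, until time $A_KT$ or the wall,

$$h\ge h_1+m\qquad\text{and}\qquad\Big|z(t)-z(0)-\int_0^tx\Big|\le L^{0.9}.$$

By (11), the drift removes only $o(m)$ from $h$ in this time. The martingale parts of $h$ and $z$ have variance at most $CA_Km^2$. By Doob's inequality, the event has probability at least $1/2$ if $B$ is large in terms of $A_K$.

Suppose that the event occurs and that the wall is not reached. By (13), $x$ can vanish only below the strip. So, by (9), once $x\ge0$, it stays nonnegative. Inside the strip, $|x|\ge cv$. After any time $O_K(T)$, we still have $|x|=O_K(v)$ and $|z|=O_K(L)$. We now follow the trajectory.

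1. Outside the strip, (9) accelerates $z$ towards the strip at a rate of at least $c\gamma$. So the strip is reached within time $O_K(T)$.
2. Suppose that $x>0$ at that moment. Then $x\ge cv$ for a further time $cT$, and $x\ge0$ afterwards. So $z$ rises by $cL$ and then stays above the strip. By (9), $x$ becomes negative within time $O_K(T)$, a contradiction.
3. Suppose that $x<0$ at that moment. In the same way, $z$ falls by $cL$ and stays below the strip until $x$ reaches $0$, which takes time $O_K(T)$. By item 1, $z$ then returns to the strip, now with $x>0$, and item 2 applies.

The total time is $O_K(T)$, independently of $A_K$ and $B$. Choosing $A_K$ large, and then $B$, proves the claim.

When $I\ge\gamma^2$ first occurs, $x=o(1)$. Take $p=1/40$. For a further time $c$, we have $I\ge c\gamma^2$ and $x\ge-\eta_p$. By (8) and Lemma 3, the average in the statement is at most $C_KT\gamma^{1-2p}=L^{-2/5+o(1)}$. ∎

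### C. Time Spent at Low and High Energies

**Lemma 5.** *If $\kappa_1$ is small enough, then $\langle h<h_1-2m\rangle\le L^{-1/20+o(1)}$.*

*Proof.* On $\{h\le h_1+C\}$ we have $x^2+C\gamma\le Cv^2$. Set $\lambda=Av^2$, with a constant $A$ so large that the last factor in (12) is at least $c\lambda/2$ there. Set $\kappa_1=1/(10A\delta)$, so that $e^{\lambda h_1}\le L^{1/10}$.

Take a smooth $\psi(h)\in[0,1]$ that is $1$ below $h_1-m$ and $0$ above $h_1$, with $|\psi'|\le2/m$. Define the bounded function $g=\int_0^he^{\lambda s}\psi(s)\,ds$. By (11), (12) and Taylor's formula:

- if $h<h_1-2m$, then $\mathcal Lg\ge c\lambda$;
- if $h_1-2m\le h\le h_1+C$, then $\mathcal Lg\ge-Ce^{\lambda h_1}(v^2+1/m)\ge-CL^{1/10}/m$;
- if $h>h_1+C$, then $\mathcal Lg=0$.

We average and apply Lemma 4:

$$\langle h<h_1-2m\rangle\le\frac{CL^{1/10}}{\lambda m}\,L^{-2/5+o(1)}=L^{-1/20+o(1)}.\qquad∎$$

**Lemma 6.** $\langle z\ge-R,\ h>KL\rangle\le C/K+o(1)$.

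*Proof.* On this set, $-R\le z\le L+R$. So $U\le2\delta L$, and $|x|\ge w$, where $w=\sqrt K\,v$. Take $g=\arctan(z/L)\arctan(x/w)$.

The term $xg_z$ of $\mathcal Lg$ is nonnegative everywhere, and it is at least $cw/L$ on the set. The other terms are bounded in absolute value by $C(\gamma+I)/w+C/L^2$. Averaging and using (5) gives the bound $C\gamma L/w^2+C/(Lw)=C/K+o(1)$. ∎

### D. Conclusion

Since $K$ is arbitrary, Lemmas 4–6 give $\langle z\ge-R\rangle\to0$. So $\langle q\rangle\to1$, and (5) together with Lemma 2 proves Theorem 1(a).

To first order, the mean infection equals the second entry of (1) with $\beta=\bar\beta$, as if there were no threshold. It is far above $I^*$, yet almost every update reports a level below $I^*/2$.

## IV. The Users Learn Somewhat Faster

Let $\kappa_2\gamma^*\le\gamma\le2\beta_+/L$. Set $n=\gamma L^2$ and $v=\sqrt{\gamma L}$, so that $L^{-1/2}\le v\le C$.

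We choose a small $\varepsilon$, then a large $\kappa_2\ge\varepsilon^{-2}$, and finally let $L\to\infty$. In particular, $\ln L\le\varepsilon^2n$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\varepsilon$ or $\kappa_2$.

### A. A Lyapunov Function

For a small constant $\alpha$ and a large constant $A$, both independent of $\varepsilon$, define

$$F=\frac{x^2}{2\gamma}+\ell\,U\Big(\frac{z-\tau x}{\ell}\Big)+\varepsilon xz,\qquad \ell=\frac Av\ge1,\qquad \tau=\varepsilon^2L .$$

Call $\{x^2/\gamma+|z|\le\alpha L\}$ the *core*. Since $\ell\le A\sqrt L$,

$$F=\frac{x^2}{2\gamma}+(1+O(\varepsilon))\,U_0(z)+O(\varepsilon^2L). \tag{14}$$

So $F\ge-L$ everywhere. For small $\alpha$,

$$F\le\delta L/8\ \text{ in the core},\qquad \delta L/4\le F\le C/\gamma\ \text{ if } I\ge\sqrt{I^*}. \tag{15}$$

**Lemma 7.** *Let $\lambda=c_1\varepsilon v^2$, for a small constant $c_1$. Outside the core, if $I\le\gamma^2$, then $\mathcal LF\le-c\varepsilon v^2$ and $\mathcal Le^{\lambda F}\le0$. In the core, $\mathcal Le^{\lambda F}\le Ce^{\lambda\delta L/8}$.*

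*Proof.* Put $y=(z-\tau x)/\ell$ and $u=U'(y)$. When $I\le\gamma^2$, we have $D/\gamma=O(\gamma)$ and $|z|D=O(L\gamma^2)=O(\gamma)$. Substituting (6) gives

$$\mathcal LF\le-(1-\varepsilon)x^2-\varepsilon\gamma z(x+f)+W+C(\varepsilon^2v^2+\gamma), \tag{16}$$

where

$$W=x(u-f)+\frac C\ell(\delta-u)(u+b).$$

Outside the core, either $|z|\ge\alpha L/2$ or $|x|\ge\sqrt{\alpha/2}\,v$.

Since $x+f=\bar\beta(S-q)$, the product $z(x+f)$ is nonnegative outside the strip. It is at least $c|z|$ there if $|x|\le\min(b,\delta)/2$. For larger $|x|$ we have $x^2\ge cv^2$. So, outside the core, the first two terms on the right of (16) sum to at most $-c\varepsilon v^2+C\gamma$.

We next show that $W\le C\gamma$ outside the core.

- Let $|z|\ge\alpha L/2$. Then $y$ has the sign of $z$, and $|y|\ge c\sqrt L$. So $|W|\le Ce^{-c\sqrt L}$.
- Let $x\ge\sqrt{\alpha/2}\,v$ and $z>R$. Then $f=\delta$, so $W\le(\delta-u)(-x+Cv/A)$. This is negative for large $A$.
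- Let $x\ge\sqrt{\alpha/2}\,v$ and $z\le R$. Then $y\le R-c\varepsilon^2n$. Since $f\ge-b$, we get $W\le C(u+b)\le Ce^{-c\varepsilon^2n}$. This is at most $\gamma$ for large $\kappa_2$.

The case $x\le-\sqrt{\alpha/2}\,v$ is symmetric. As $\gamma=v^2/L$, the bound on $\mathcal LF$ follows.

The jumps of $F$ are bounded, so $\mathcal Le^{\lambda F}\le\lambda e^{\lambda F}(\mathcal LF+C\lambda)$. Outside the core, this is negative for small $c_1$. In the core, $\mathcal LF\le C$ by (16), and we use (15). ∎

A *free run* starts from a state with $I<\gamma^2$ and $F\le C/\gamma$. It ends at the first time $\sigma$ at which the core or the wall is reached. Since $v^2\ge\sqrt\gamma$, Lemma 7 gives

$$\mathbb E\sigma\le C\varepsilon^{-1}\gamma^{-3/2},\qquad \mathbb P\Big(\sup_{t\le\sigma}F\ge F(0)+a\Big)\le e^{-\lambda a}\quad(a>0). \tag{17}$$

### B. Return to the Core

Lemma 7 does not apply during an outbreak. To complete it, we show that a sequence of outbreaks ends with a probability that is not too small.

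**Lemma 8.** *From any state with $I\ge\sqrt{I^*}$, the core is reached within time $L^C$ with probability at least $e^{-C\varepsilon^2n}$.*

*Proof.* Call a passage *cheap* if it satisfies these bounds on time and probability. A bounded number of consecutive cheap passages is cheap. By (17), we may assume that $I\ge\gamma^2$ initially.

To *hold* $\beta_\pm$ means to require that $\xi$ move within time $\gamma$ to a state with this contact rate, and stay there. If the duration is at most $t$, this has probability at least $\gamma^Ce^{-Ct}$. So it is cheap for $t\le C\varepsilon^2n$, and in particular for $t=O(\ln L)$. The initial delay changes $S$ and $\ln I$ by only $O(\gamma)$.

Let $S_c=\delta/\bar\beta$. Fix $d>0$ with $\beta_+(S_c-3d)>\delta>\beta_-(S_c+3d)$. We use two kinds of states:

- a *resting state* has $I^*/2\le I\le\gamma^2$ and $|x|\le C_0\gamma\ln L$, where $C_0$ is the constant that arises in Step 4;
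- an *exit state of depth $s$* has $I=\gamma^3$ and $S=S_c-s$.

*Step 1: from a resting state to the core.* On the wall, $z$ is within $R$ of $z_w=L+2\ln\gamma$. Using $U(y)\ge\delta y$ and minimizing over $x$, we find that on the wall

$$F\ge\delta z-\tfrac\gamma2(\varepsilon z-\delta\tau)^2\ge\delta z_w-C\varepsilon^2n. \tag{18}$$

Hold $\beta_-$ for time $t_1=C_1\varepsilon^2n$, where $C_1$ is a large constant and $\varepsilon\le1/C_1$. Then $t_1=O(\varepsilon L)$, and throughout $|x|\le C\gamma t_1=O(\varepsilon)$. So $\ln I$ decreases at a rate between $c$ and $\delta$. At the end,

$$-Ct_1\le z\le z_w-ct_1,\qquad \frac{x^2}{2\gamma}+\tau|x|+\varepsilon|xz|=O(\varepsilon)t_1 .$$

On this range of $z$, the convex function $\ell U(z/\ell)$ is largest at the right endpoint, where it equals $\delta z+o(1)$. Hence $F\le\delta z_w-ct_1$, with a smaller $c$. For large $C_1$, this is at least $1$ below the bound (18).

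By (17), a free run now ends in the core with probability at least $1-e^{-\lambda}\ge\lambda/2$. By Markov's inequality, it does so within time $L^C$ with probability at least $\lambda/4$. This passage is cheap.

*Step 2: from $I\ge\gamma^2$ to an exit state of depth at least $d$.* Hold $\beta_+$ until $S\le S_c-2d$. Until then $I$ grows exponentially, so this takes time $O(\ln L)$. Then hold $\beta_-$ until $I=\gamma^3$. Since $\dot S\le\gamma$, the infection now decays exponentially. This again takes time $O(\ln L)$, during which $S$ increases by at most $o(1)$.

*Step 3: from an exit state of depth $s\ge d/2$.* We show that a free run cheaply reaches the core, a resting state, or a wall state with $0\le S-S_c\le s+d/4$.

By (17) and Doob's inequality, the following hold with probability $1-o(1)$:

$$\sigma\le\gamma^{-1.6},\qquad \sup_{t\le\sigma}|M|\le\gamma^{-0.9},\qquad \sup_{t\le\sigma}F\le F(0)+\varepsilon/\gamma .$$

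During an initial time $t_2=c/\gamma$ of the run, $x\le-c$. So $e^{pz}$ is then a supermartingale, for a small constant $p>0$. The wall is at distance $\ln(1/\gamma)-O(1)$ in $z$, so with probability $1-o(1)$ it is not reached before $t_2$.

Suppose that all these events occur and that the run ends on the wall. Then (6) gives $\int_0^\sigma x\ge-o(1/\gamma)$, whereas $\int_0^{t_2}x\le-c/\gamma$. So $x$ is positive at some time before $\sigma$. If it returns to $0$ by time $\sigma$, then (9) forces $I\ge I^*/2$ at its first return, which is thus a resting state.

Otherwise $x(\sigma)>0$. At both ends of the run, $z=L+O(\ln L)$, so (14) gives $x(\sigma)^2\le x(0)^2+O(\varepsilon)$. For small $\varepsilon$, this implies $S(\sigma)-S_c\le s+d/4$.

*Step 4: from a wall state with $S=S_c+s$, $s\ge0$.* We reach a resting state if $s\le2d$. Otherwise we reach an exit state of depth between $d/2$ and $s-3d/4$.

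Define $\Phi(S)=\beta_-S-\delta\ln S$ and $V=\Phi(S)+\beta_-I$. The function $\Phi$ is strictly decreasing where $\beta_-S<\delta$. Over a time $O(\ln L)$, equation (2) gives $\delta\int I\le1+o(1)$, and hence $S\ge c$. Also,

$$\dot V=\delta(\beta(t)-\beta_-)I+O(\gamma). \tag{19}$$

Let the target $\hat S$ be $S_c$ if $s\le2d$, and $S_c-d$ otherwise. Hold $\beta_+$ until $V\ge\Phi(\hat S)$, which may be true at once. Until then $S>\hat S$ and $I$ grows exponentially, so this takes time $O(\ln L)$.

Next hold $\beta_-$ until $I=\gamma^3$. We check that this also takes time $O(\ln L)$. Over such a time, (19) gives $V\ge\Phi(S_c)-o(1)$. Where $\beta_-S$ is close to $\delta$, the value of $\Phi$ is below $\Phi(S_c)$ by a constant. Hence, at each moment, $|\beta_-S-\delta|\ge c$ or $I\ge c$, and the latter holds for a total time $O(1)$.

So $I$ grows exponentially, apart from a time $O(1)$, until $\beta_-S-\delta\le-c$. From then on it decays exponentially. Both phases take time $O(\ln L)$. By (19), the final state has $\beta_-S<\delta$ and

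$$\Phi(S)=\max\{\Phi(\hat S),\Phi(S_c+s)\}+O(\gamma\ln L). \tag{20}$$

If $s\le2d$, the maximum is $\Phi(S_c)$. So $S=S_c+O(\gamma\ln L)$, and the state is resting.

If $s>2d$, then (20) gives $S\le S_c-d+o(1)$. For the opposite bound, put $S_1=S_c-s+d$ and $S_2=S_c+s$. We may assume that $S_1>0$. Since $\ln(S_2/S_1)\ge2(S_2-S_1)/(S_1+S_2)$,

$$\Phi(S_2)-\Phi(S_1)\le(S_2-S_1)\Big(\beta_--\frac{\delta}{S_c+d/2}\Big)<0 .$$

Also $\Phi(\hat S)\le\Phi(S_1)$. So (20) gives $S\ge S_1-o(1)$, as required.

To finish, apply Step 2 and then alternate Steps 3 and 4. Each round that reaches neither the core nor a resting state reduces the depth by at least $d/2$. After at most $O(1/d)$ rounds we are therefore in the core, or Step 1 applies. ∎

### C. Conclusion

Let $H=\{I\ge\sqrt{I^*}\}$. The alternating hitting times of the core and of $H$ divide the trajectory into ascents, from the core to $H$, and descents. Let $N_t$ count the ascents completed by time $t$.

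During an ascent $I\le\gamma^2$. We apply Dynkin's formula to $e^{\lambda F}$ over all ascents, including an unfinished one. By (15) and Lemma 7,

$$\big(e^{\lambda\delta L/4}-e^{\lambda\delta L/8}\big)\mathbb EN_t\le C(1+t)e^{\lambda\delta L/8}.$$

Since $\lambda L=c_1\varepsilon n$, this gives $\mathbb EN_t\le C(1+t)e^{-c\varepsilon n}$.

Consider the times in $[0,t]$ at which the state is in $H$ and the core is reached within a further time $L^C$. Each lies at most $L^C$ before the end of a descent, so their measure is at most $L^C(N_{t+L^C}+1)$. By Lemma 8,

$$\langle H\rangle\le CL^Ce^{C\varepsilon^2n-c\varepsilon n}\le e^{-c\varepsilon n/2}$$

for small $\varepsilon$. Finally, $\bar I\le\sqrt{I^*}+\langle H\rangle$, and $\sqrt{I^*}\le e^{-n/(4\beta_+)}$. Fixing $\varepsilon$ proves the first inequality of Theorem 1(b). Enlarging $\kappa_2$ gives the second.

## V. The Users Learn at a Moderate Rate

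### A. Overshoot of the Threshold

Let $2\beta_+/L\le\gamma\le\gamma_0$. Lemma 1 gives the upper bound in Theorem 1(c). It also lets us assume that $I\le2\sqrt{I^*}\le\gamma^2$ and $z\le C/\gamma$ at all times. By (5) and Lemma 2, $\langle q\rangle=\delta/\bar\beta+O(\gamma)$. Hence

$$\langle I\ge I^*/2\rangle\ge1-\langle q\rangle\ge c. \tag{21}$$

**Lemma 9.** *From a state with $I\ge I^*/2$, the set $G=\{x\ge-\eta_1,\ I\ge I^*/2\}$ is reached within time $C/\gamma$ with probability at least $1/2$.*

*Proof.* Let $A$ be a large constant. With probability $1-O(A\gamma)$, we have $|M|\le1/\gamma$ until time $A/\gamma$. Suppose that this holds and that $G$ is avoided.

While $x<-\eta_1$, we have $z\le C/\gamma-\eta_1t/2$. So after time $C/\gamma$ the state is below the strip, and (9) brings $x$ to $-\eta_1$ within a further time $C/\gamma$.

From then on, (9) and the avoidance of $G$ keep $x\ge-\eta_1$ and $I<I^*/2$. So $x$ reaches $b/2$ within time $C/\gamma$, and does not fall below it again. At that moment $z\ge-C/\gamma$, so $z$ rises above the strip within a further time $C/\gamma$. For large $A$, this is a contradiction. ∎

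From a state in $G$, we have $x\ge-2\eta_1$ for a time $c/\gamma$. During this time, (10) with $p=1$ gives $\mathbb EI(t)\ge cI^*e^{ct}$. Combining this with Lemma 9, (8) and (21), we get $\bar I\ge c\gamma I^*e^{c/\gamma}$. For small $\gamma_0$, this proves Theorem 1(c), with a smaller $c$.

### B. Conclusion

We can now bound $\bar I$ at every learning rate:

- for $\gamma\le\kappa_2\gamma^*$, equation (5) gives $\bar I\le\kappa_2\gamma^*/\delta$;
- for $\kappa_2\gamma^*\le\gamma\le2\beta_+/L$, part (b) gives $\bar I\le L^{-3}$;
- for $\gamma\ge2\beta_+/L$, Lemma 1 gives $\bar I\le2\sqrt{I^*}$.

Part (a) gives $\bar I\ge c\gamma^*$ at $\gamma=\kappa_1\gamma^*$. This proves Theorem 1(d). The same bounds, with (5), show that every learning rate that attains a constant fraction of the supremum is of order $\gamma^*$.

## VI. Conclusions

With a constant contact rate, lowering the threshold lowers the worst infection level in proportion. With any fixed Markov contact rate satisfying (3), the worst mean level decreases only as $\ln\ln(1/I^*)/\ln^2(1/I^*)$ when $I^*\to0$. Monotonicity in the learning rate also fails: moving from $\kappa_1\gamma^*$ to $\kappa_2\gamma^*$ reduces the infection by an unbounded factor. By part (c), it fails between suitable fixed learning rates as well, once the threshold is small enough.

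These results concern small thresholds, with constants that depend on the noise, so they do not contradict the simulations of [1]. They also concern the infinite-population equations; a finite population may lose the infection between outbreaks. We have not determined whether the transition between parts (a) and (b) occurs at a single constant multiple of $\gamma^*$.
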